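# Deterministic Approximation Algorithms for Maximum Consensus and Non-convex M-estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

For any ratio $A$ bounded away from one, random sampling fits a model with $d$ parameters and at most $A$ times the optimal number of outliers in $2^{O(d/A)}$ trials. We obtain this guarantee *deterministically* on noisy data, provided that the inlier threshold may be enlarged by a fixed factor arbitrarily close to one. The result covers $\ell_2$ residuals of fixed dimension that are affine, with no assumption on the data, or quasi-convex, with inlier depths known up to a fixed factor. For $N$ measurements of total encoding length $L$, the running time is $(2^{d/A}L)^{O(1)}$ once $A$ exceeds a constant, so polynomial time gives the ratio $O(1+d/\log L)$. Any fixed ratio above one takes time $2^{O(d)}N^{O(\log d)}L^{O(1)}$. For affine residuals, the method also approximates the global minimum of the truncated quadratic, Tukey, Cauchy and Geman–McClure objectives, with no relaxation of the loss.

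## 1 Introduction

Consensus maximization seeks the model that agrees with the most measurements up to a threshold. It is NP-hard and W[1]-hard in the number $d$ of parameters [6]. Exact algorithms need time $(k+1)^{O(d)}$, up to polynomial factors, for $k$ outliers [6, 19]. Practice therefore relies on RANSAC [10], whose answer can always be the result of bad luck.

Le et al. [16, 17] set out to replace sampling by deterministic optimization. In [17] they treat the problem as an M-estimator with a non-smooth loss, and apply a parallel ADMM scheme that accepts quasi-convex $\ell_2$ residuals. Their analysis, like that of reweighted least squares for smooth losses [1], concerns convergence. It does not bound the number of outliers. Indeed, every estimate with nonzero denominators is a local minimizer of the outlier count, because a small perturbation cannot turn an outlier into an inlier. This leaves the question behind [17]: can a deterministic method guarantee as much as random sampling, at comparable cost?

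**Contributions** We answer this question up to a polynomial overhead, subject to the following restrictions. Residuals have fixed dimension. They are affine, or quasi-convex with inlier depths known up to a fixed factor. The output is evaluated at threshold $(1+\delta)\varepsilon$, for any fixed $\delta>0$, and compared with the optimum at threshold $\varepsilon$.

- For every $A$ above a constant, a deterministic algorithm achieves ratio $A$ in time $(2^{d/A}L)^{O(1)}$.
- For every fixed $\gamma>0$, ratio $1+\gamma$ takes time $2^{O(d)}N^{O(\log d)}L^{O(1)}$. Hence the first bound holds for all $A\ge1+\gamma$ whenever $N\le 2^{d/\log d}$.
- For affine residuals, the same ratios hold for the usual non-convex M-estimators, with no relaxation of the loss. The time bounds are the same, with $L$ in place of $N$.

No initial estimate, noise distribution or condition number is assumed.

**Related work** The best deterministic polynomial-time ratio that we know for noisy data is $d+1$. It comes from repeatedly deleting small infeasible subsets [3, 21] and needs no enlarged threshold. The deterministic sampling of [5] gives small additive error at a cost of $d^{O(d)}$ per measurement. Randomized dimension reduction and hardness results for Tukey-type losses appear in [8].

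The closest work concerns noiseless linear equations. Berman and Karpinski [4] give a randomized $O(d/\log N)$-approximation. Alon, Panigrahy and Yekhanin [2] attain that ratio for codes in deterministic time $N^{O(\log^*N)}$. Hardt and Moitra [13] derandomize RANSAC for exact subspace recovery when the inlier rate is high enough. These arguments use the fact that a spanning set of inliers determines the model. With noise it does not, since a fit to $d$ inliers may extrapolate arbitrarily badly. Most of our work goes into selecting $O(d)$ inliers that control this extrapolation. The selection is a deterministic, outlier-tolerant relative of uniform sampling for leverage scores [9].

We borrow three tools: pessimistic estimators [20], the scalings of Maronna and Forster [11, 18], and the method of inscribed ellipsoids [14, 22].

## 2 Preliminaries

### 2.1 Maximum Consensus

We are given $N$ measurements with rational coefficients and residuals

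$$f_i(\theta)=\frac{\|a_i\theta+b_i\|_2}{c_i^T\theta+h_i},\qquad \theta\in\mathbb R^d,\quad a_i\in\mathbb Q^{p\times d},\quad d\ge2. \tag{1}$$

The denominator is the *depth*. We set $f_i=\infty$ where it is not positive. Fix $\kappa\ge1$. Given $\varepsilon>0$, measurement $i$ is an *inlier* of $\theta$ if

$$f_i(\theta)\le\varepsilon\quad\text{and}\quad 1\le c_i^T\theta+h_i\le\kappa. \tag{2}$$

Each fraction (1) can be rescaled, so the second condition says that the depth of each inlier is known within a factor $\kappa$. For *affine* residuals, where $c_i=0$ and $h_i=1$, it holds automatically.

Let $\theta^*$ minimize the number of outliers subject to $\|\theta^*\|_\infty\le R$, and let $k^*$ be that number. The bound $R$ is part of the input, whose length is $L$. It is no restriction. Projecting any $\theta$ onto the span of the rows of $a_i$ and the vectors $c_i$ of its inliers preserves those inliers. By Cramer's rule, the logarithm of the resulting norm is polynomially bounded.

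Constants in $O(\cdot)$ may depend on $p,\kappa,\delta,\gamma$.

### 2.2 Traditional M-estimators

An M-estimator minimizes $\sum_i\Psi(f_i(\theta))$. We call a loss $\Psi$ *standard* if it is nondecreasing and computable to any precision in polynomial time, $\Psi(0)=0$, and $\Psi(r)/r^2$ is positive, bounded and nonincreasing for $r>0$. The truncated quadratic, Tukey, Cauchy, Geman–McClure, Welsch and Huber losses are standard.

### 2.3 Random sampling

Our benchmark is a well-known consequence of the sampling lemma [7, 12]. Keep each measurement with probability $t$, where $(1-t)/t=(A-1)k^*/(2d)$. Compute the least-norm $\theta$ that satisfies (2) on the sample. The sample avoids the outliers of $\theta^*$ with probability $(1-t)^{k^*}\ge e^{-2d/(A-1)}$. In that event $\theta$ loses at most $d(1-t)/t$ inliers in expectation. Thus one trial achieves ratio $A$ with probability at least $\frac12e^{-2d/(A-1)}$.

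## 3 Sampling-tree formulation for Consensus Maximization

We first put the data in a normal form. Let $q=p+1$, let $\mathbb B$ denote the Euclidean unit ball, and write

$$M_i\theta-y_i=\frac1{2\kappa}\Big(\frac{a_i\theta+b_i}{\varepsilon},\ c_i^T\theta+h_i\Big)\in\mathbb R^q.$$

Condition (2) says that this vector lies in the compact set $C_0=\{(v,z):\|v\|\le z,\ \frac1{2\kappa}\le z\le\frac12\}$. This set is contained in the open convex set $C_1=\{(v,z):\|v\|<(1+\delta)z\}\cap(-1,1)^q$. Fix a rational polytope $C$ and $\sigma\in(0,\frac12]$ with $C_0+2\sigma\mathbb B\subseteq C$ and $C+\sigma\mathbb B\subseteq C_1$.

The matrices $M_i$ have $qN$ *rows* in total. Add $\tau(1,s,\dots,s^{d-1})$ to the $s$-th row. For any $t\le d$ rows, the minor on the first $t$ columns is a polynomial in $\tau$ whose leading coefficient is a nonzero Vandermonde determinant. So some $\tau=2^{-\mathrm{poly}(L)}$ makes all these minors nonzero and moves each $M_i\theta$ by at most $\sigma$ when $\|\theta\|_\infty\le2R$. The perturbed data satisfy:

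- **(N1)** $M_i\theta^*-y_i+\sigma\mathbb B\subseteq C$ for each inlier $i$ of $\theta^*$.
- **(N2)** If $\|\theta\|_\infty\le2R$ and $M_i\theta-y_i\in C$, then $f_i(\theta)\le(1+\delta)\varepsilon$.
- **(N3)** Any $d$ or fewer rows are linearly independent.

We say that $\theta$ *violates* $i$ if $M_i\theta-y_i\notin C$. From now on, inliers and outliers are those of $\theta^*$, and each row inherits the status of its measurement.

### 3.1 Deterministic traversal

A *sampling tree* on $N$ labels is a rooted tree in which the edges leaving each node carry distinct labels. It describes an adaptive procedure that offers a set of labels, receives one, and updates its state. We need a path to a leaf that avoids an unknown set of bad labels.

**Lemma 1** *Fix a rational $\gamma\in(0,1]$. Suppose that a sampling tree has depth at most $M$, and that each internal node has at least $K\ge(1+\gamma)k$ children, where $k\ge1$. With $(2^{Mk/K}MN)^{O(1)}$ node evaluations and other steps, one can deterministically list leaves so that every set $O$ of at most $k$ labels is avoided by the path to some listed leaf.*

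**Proof** Assume that the root is internal, so $K\le N$. Identify the labels with $\mathbb Z_N$ and put

$$\alpha=\frac\gamma8,\quad \lambda=1-\Big(1+\frac\gamma2\Big)\frac kK,\quad \rho=\Big(1+\frac\gamma2\Big)\frac kN,\quad w=\Big\lceil\frac{\alpha N}k\Big\rceil,\quad s=\frac{wk}N\ge\alpha.$$

Let $J$ be the least integer with $\alpha^3J>\ln N+M\ln(1/\lambda)$. Since $\lambda\ge\gamma/4$, we have $J=O(1+\log N+Mk/K)$.

We run $J$ windows of $w$ rounds each. For every $j\in\mathbb Z_N$ and $S\subseteq\{1,\dots,J\}$, place a particle $(j,S)$ of weight $\alpha^{|S|}(1-\alpha)^{J-|S|}$ at the root. It is *active* during the windows in $S$. In each round we choose one shift $a\in\mathbb Z_N$. Every active particle then follows the edge labelled $j+a$, if its node has one. At the end we list the leaves reached.

The shifts are guided by the potential

$$\Phi=\sum_{\text{particles at internal nodes}}\text{weight}\cdot\lambda^{\text{depth}}\cdot(1-\rho)^{\text{active rounds remaining}}.$$

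Under a uniformly random shift, an active particle at an internal node moves with probability at least $K/N$. Its factor $\lambda^{\text{depth}}$ is therefore multiplied by at most $1-\rho$ in expectation. Hence some shift does not increase $\Phi$, and we find one by trying all $N$.

Since $\rho(w-1)\le3\gamma/16$,

$$1-(1-\rho)^w\ge\rho w\big(1-\rho(w-1)/2\big)\ge(1+2\alpha)s.$$

So at all times

$$\Phi\le N\big(1-\alpha+\alpha(1-\rho)^w\big)^J\le Ne^{-(1+2\alpha)\alpha sJ}. \tag{3}$$

Now fix $O$. In every round at most $k$ indices $j$ have $j+a\in O$. Some $j$ thus meets $O$ in at most $sJ$ rounds. Consider the particles $(j,S)$ that are inactive in all windows containing such a round. Their paths avoid $O$, and their total weight is at least $(1-\alpha)^{sJ}\ge e^{-(1+\alpha)\alpha sJ}$. If none reached a leaf, the final potential would be at least $\lambda^Me^{-(1+\alpha)\alpha sJ}$. By the choice of $J$, this contradicts (3). ∎

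### 3.2 Detailed steps

Lemma 1 reduces our task to building trees of depth $O(d)$. A direct cutting-plane method does not suffice, because its depth grows with the logarithm of the dynamic range of the data. We remove this dependence by first selecting a frame.

Fix a rational $\gamma\le1/2$ and put $D=300/\gamma^2$. Introduce $d$ *box rows* $e_1/(2R),\dots,e_d/(2R)$. A *frame* $(T,\mathcal C)$ consists of a set $T$ of rows containing the box rows, and a set $\mathcal C$ of measurements. Put $G_T=\sum_{z\in T}zz^T$. The frame is *good* if all its non-box rows are inliers, $|T|\le Dd$, and there is a matrix $Q\succeq G_T$ with

$$\det Q\le e^{Dd}\det G_T,\qquad x^TQ^{-1}x\le1\ \text{ for every row $x$ of a measurement in }\mathcal C. \tag{4}$$

The matrix $Q$ is used only in the analysis.

#### 3.2.1 Refinement step

Call an ellipsoid inscribed in a polytope *nearly maximal* if it has at least $0.99$ times the largest possible volume. For a rational polytope with nonempty interior, one can be computed in deterministic polynomial time [15]. The next lemma is a weak form of the inequality in [14, 22]. We include the argument for completeness.

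**Lemma 2** *Let $E$ be nearly maximal in $P$. Every ellipsoid $E'\subseteq P$ that misses the centre of $E$ has $\operatorname{vol}E'\le0.91\operatorname{vol}E$.*

**Proof** Assume that $E=\mathbb B$ and $E'=c+X\mathbb B$, where $X$ is positive definite with least eigenvalue $\ell$. Since $\|X^{-1}c\|\ge1$, we have $c^TX^{-1}c\ge\ell$. The support function $g$ of $P-c/2$ satisfies $g(v)+c^Tv/2\ge\|v\|$ and $g(v)-c^Tv/2\ge\|Xv\|$. Adding and multiplying these inequalities gives

$$g(v)\ge\|(I+X)v\|/2,\qquad g(v)^2\ge v^T(X+cc^T/4)v.$$

So $P$ contains ellipsoids with shape matrices $(I+X)/2$ and $(X+cc^T/4)^{1/2}$. Their squared determinants are at least $\frac{(1+\ell)^2}{4\ell}\det X$ and $(1+\frac\ell4)\det X$. One of these factors is at least $9/8$. Hence $\det X\le\frac89\cdot0.99^{-2}<0.91$. ∎

**Lemma 3** *Given a frame and $A\ge1+\gamma$, one can list estimates with $\|\theta\|_\infty\le2R$ in time $(2^{d/A}L)^{O(1)}$. If the frame is good and $\mathcal C$ contains $k$ outliers, one of them violates at most $Ak$ measurements of $\mathcal C$.*

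**Proof** Try every value of $k$. The case $k=0$ is a linear program. For $k\ge1$ we define a sampling tree on $\mathcal C$ whose nodes are polytopes. The root is

$$P_0=\{\theta:|z^T\theta-y_z|\le1\text{ for all }z\in T\},$$

where $y_z$ is the coordinate of $y_i$ belonging to $z$, and $y_z=0$ for box rows. At a node $P$, compute the centre $\theta$ of a nearly maximal ellipsoid. The node is a leaf if $P$ has empty interior, if it has depth $M$ (chosen below), or if $\theta$ violates at most $Ak$ measurements of $\mathcal C$. Otherwise each violated $i\in\mathcal C$ labels the child $P\cap\{\theta':M_i\theta'-y_i\in C\}$.

Suppose that the frame is good, and consider a path labelled by inliers. By (N1), (4) and $Q\succeq G_T$, every polytope on it contains $\theta^*+(\sigma/\sqrt q)Q^{-1/2}\mathbb B$. Each computed ellipsoid thus has a shape matrix of determinant at least

$$0.99(\sigma/\sqrt q)^de^{-Dd/2}(\det G_T)^{-1/2}.$$

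The shape matrix $X$ at the root has $\|Xz\|\le1$ for $z\in T$. Hence $\operatorname{tr}(XG_TX)\le Dd$ and $\det X\le D^{d/2}(\det G_T)^{-1/2}$. By Lemma 2, the path has length less than an explicit $M=O(d)$.

A leaf on such a path is therefore of the third kind. Apply Lemma 1 with $K=Ak$ and return the centres at the listed leaves. ∎

#### 3.2.2 Scaling step

To construct frames, we need a norm in which few rows are long, while the rows of length at least one point in many directions.

**Lemma 4** *Let $U\subseteq\mathbb Q^n$ have at least $n\ge1$ vectors, any $n$ of them independent, and let $1/16\le u\le|U|$. In polynomial time one can compute a Euclidean norm such that:*

1. *fewer than $4u$ vectors of $U$ have $\|x\|^2>2$;*
2. *for every subspace $F$ of dimension at most $15n/16$, at least $u/64$ vectors of $U$ have $\|x\|\ge1$ and $\operatorname{dist}(x,F)\ge\|x\|/12$.*

**Proof** Let $\psi(t)=t+e^{-t}-1$ for $t\ge0$, and $\psi(t)=0$ otherwise. For the norm $\|x\|^2=x^THx$, define

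$$\mathcal J(H)=\sum_{x\in U}\psi(\ln\|x\|^2)-\frac un\ln\det H.$$

Every $n$-subset $Y\subseteq U$ satisfies $\sum_{x\in Y}\ln\|x\|^2\ge\ln\det H+2\ln|\det Y|$, by Hadamard's inequality. Average over $Y$ and use $\psi(t)\ge\frac u{|U|}(t-1)$. This shows that $-\mathcal J$ is bounded above by a polynomial in the input length. So is $\mathcal J(I)$.

In orthonormal coordinates for $H$, put

$$\omega(x)=\max(0,1-\|x\|^{-2}),\qquad S=\sum_x\omega(x)\frac{xx^T}{\|x\|^2}.$$

Let $\Delta$ be symmetric with $\|\Delta\|_F\le1$, and let $0<\eta\le1/2$. Since $\psi'$ is bounded and Lipschitz, replacing the identity by $I+\eta\Delta$ changes $\mathcal J$ by

$$\eta\langle S-\tfrac unI,\Delta\rangle+O(|U|\eta^2).$$

While $\|S-\frac unI\|_F>\frac u{2n}$, a gradient step therefore lowers $\mathcal J$ by $\Omega(u^2/(n^2|U|))$. The descent from $H=I$ ends after polynomially many steps. Each step changes eigenvalues by a factor of at most two, so polynomial precision suffices.

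At the end $S\succeq\frac u{2n}I$ and $\sum_x\omega(x)=\operatorname{tr}S<2u$. A vector with $\|x\|^2>2$ has $\omega(x)>1/2$, which proves (1). For (2), taking the trace of $S$ on $F^\perp$ gives

$$\sum_x\omega(x)\frac{\operatorname{dist}(x,F)^2}{\|x\|^2}\ge\frac u{32}.$$

Vectors with $\operatorname{dist}(x,F)<\|x\|/12$ contribute less than $u/64$. Every other vector contributes at most one, and contributes nothing unless $\|x\|>1$. ∎

#### 3.2.3 Contraction step

A *piece* is a pair $(U,Z)$ of disjoint sets of non-box rows, with $Z$ independent. Its *space* is $\operatorname{span}(U\cup Z)/\operatorname{span}Z$, and its *rank* $n$ is the dimension of that space. By (N3), any $n$ rows of $U$ form a basis of the space, so Lemma 4 applies.

Given a Euclidean norm on this space, a sequence $W$ of rows of $U$ is *spread* if each member $z$ has $\|z\|\ge1$ and distance at least $\|z\|/12$ from the span of its predecessors. Subsequences of a spread sequence are spread. We use two operations.

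- A *restriction* replaces $U$ by a subset.
- A *contraction* along a spread sequence $W$ produces $(\{x\in U\setminus W:\|x\|^2\le2\},\,Z\cup W)$. It lowers the rank by at least $|W|$.

Consider any finite tree of pieces derived by these operations from $(\text{all rows},\emptyset)$. The *level* $j_\nu$ of a contraction $\nu$ is one plus the number of contractions above it. Let $T$ consist of the box rows and all contracted sequences $W_\nu$. A row is *covered* if it lies in $T$ or in a piece of rank zero. The *associated frame* is $(T,\mathcal C)$, where $\mathcal C$ consists of the measurements all of whose rows are covered.

**Lemma 5** *There is $Q\succeq G_T$ with $x^TQ^{-1}x\le1$ for all covered rows and*

$$\ln\det Q-\ln\det G_T\le9\sum_\nu j_\nu|W_\nu|.$$

**Proof** We attach to each piece a linear map $P:\operatorname{span}(U\cup Z)\to\mathbb R^d$ with kernel $\operatorname{span}Z$ and with $x-Px\in\operatorname{span}Z$. Its image is a copy of the space of the piece. At the root $P$ is the identity, and restrictions inherit $P$.

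At a contraction $\nu$, let $\Pi_\nu$ be the orthogonal projection, in the norm used by $\nu$, of the image of $P$ onto $\operatorname{span}(PW_\nu)$. The child receives $(I-\Pi_\nu)P$. Write $g_\nu=\Pi_\nu P$. For a row $x$ in any piece, with that piece's map $P$,

$$x-Px=\sum_{\nu\text{ above the piece}}g_\nu(x), \tag{5}$$

and each $g_\nu(x)$ has squared length at most $2$ in the norm of $\nu$.

Let the columns of the $d\times|W_\nu|$ matrix $E_\nu$ be a basis of $\operatorname{span}(PW_\nu)$ that is orthonormal in this norm. Set

$$Q=G_T+\sum_\nu2\cdot4^{j_\nu}E_\nu E_\nu^T.$$

Write $|x|_Q=(x^TQ^{-1}x)^{1/2}$. Each term in (5) has $|g_\nu(x)|_Q\le2^{-j_\nu}$. The levels in (5) are distinct, so $|x-Px|_Q\le1$. In a piece of rank zero $Px=0$. Rows of $T$ satisfy $|z|_Q\le1$ because $Q\succeq G_T$. This proves the first claim.

For the determinant, add the terms of $Q$ in order of level. Let $Q'$ be the partial sum just before $\nu$, and let $r=|W_\nu|$. For $z\in W_\nu$, the same argument gives $|z|_{Q'}\le1$ and $|z-Pz|_{Q'}\le1$. Since $\|z\|\ge1$, the normalized vector $Pz/\|z\|$ has $|\cdot|_{Q'}$ at most $2$.

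Write these normalized vectors as the columns of $E_\nu\Lambda$. The $r\times r$ matrix $\Lambda$ has unit columns, and $|\det\Lambda|\ge12^{-r}$ because $W_\nu$ is spread. With $S=E_\nu^TQ'^{-1}E_\nu$, the new term multiplies the determinant by

$$\det(I+2\cdot4^{j_\nu}S)=\frac{\det(\Lambda^T\Lambda+2\cdot4^{j_\nu}\Lambda^TS\Lambda)}{(\det\Lambda)^2}\le\big(144(1+8\cdot4^{j_\nu})\big)^r\le e^{9j_\nu r}.$$

The first inequality is Hadamard's. ∎

#### 3.2.4 Frame selection

Discarding the long rows at every contraction would lose a factor $\log d$. Instead we keep them as separate pieces and advance all pieces together.

**Lemma 6** *Given $k=k^*\ge1$ and $K\ge2048qk$, one can list frames in time $(2^{dk/K}L)^{O(1)}$ so that one of them is good and omits at most $9K$ measurements.*

**Proof** For a piece $(U,Z)$ of rank $n$, put $\mu=\min(|U|,4K)$. Call it *finished* if $n=0$, *dropped* if $n>0$ and $\mu\le nK/d$, and *open* otherwise. When an open piece is created, it receives the norm of Lemma 4 with $u=\mu/16$, and an empty sequence $W$.

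We define a sampling tree on the $qN$ rows. A node is a collection of pieces with disjoint sets $U$, starting from $(\text{all rows},\emptyset)$. It is a leaf if its open pieces have $\sum\mu<K$. Otherwise it offers every row that extends the sequence of its open piece to a longer spread sequence, and the chosen row is appended.

As soon as $|W|>15n/16$, the piece is replaced by two children. One is its contraction along $W$. The other is its restriction to $\{x\in U\setminus W:\|x\|^2>2\}$. By Lemma 4, each open piece offers at least $\mu/1024$ rows. So each internal node offers at least $K/1024\ge2qk$.

Give each piece the weight $\sqrt{n\mu}$. The contracted child has rank below $n/16$, so it has at most a quarter of its parent's weight. The restricted child has fewer than $\mu/4$ rows, so it has at most half. The pieces of generation $t$ therefore have total weight at most $2(3/4)^t\sqrt{dK}$.

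An open piece has $n\le\sqrt{n\mu}\sqrt{d/K}$. Summing over all pieces that were ever open along a path,

$$\sum(t+1)\,n\le2d\sum_{t\ge0}(t+1)(3/4)^t=32d. \tag{6}$$

Thus the sampling tree has depth at most $32d$. A contraction in generation $t$ has level at most $t+1$. By (6) and Lemma 5, the frame associated with any leaf reached through inlier rows is good.

A dropped piece has $|U|=\mu\le\sqrt{n\mu}\sqrt{K/d}$, so the dropped pieces contain at most $8K$ rows in total. At a leaf, the open pieces contain fewer than $K$ rows. All other rows are covered. There are $qk$ outlier rows, and Lemma 1 completes the proof. ∎

For ratios close to one we must lose very few inliers. Here we peel off sequences and contract part of one, in the spirit of the noiseless algorithms of [2, 4].

**Lemma 7** *In time $2^{O(d)}N^{O(\log d)}L^{O(1)}$ one can list frames so that one of them is good and omits at most $2\gamma qk^*$ inliers.*

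**Proof** Maintain a single piece, starting from $(\text{all rows},\emptyset)$. While its rank $n$ is positive, compute the norm of Lemma 4 with $u=1/4$. Then no row has $\|x\|^2>2$, and we can greedily build a spread sequence $Y$ with $|Y|>15n/16$. Branch over the following options:

- delete $Y$ from $U$;
- contract along a subsequence $W\subseteq Y$ with $|W|\ge\gamma|Y|$.

At rank zero, output the associated frame. Every row that was not deleted is covered.

The rank before the $j$-th contraction is at most $n_j=d(1-\gamma/2)^{j-1}$, so there are $O(\log d)$ contractions. The $j$-th is specified by the number of deletions preceding it and by $W$. This gives at most $qN2^{n_j}$ possibilities, and the running time follows.

Follow the branch that contracts along the inlier rows of $Y$ when they number at least $\gamma|Y|$, and deletes $Y$ otherwise. We have $|T|\le2d$ and $\sum_jjn_j\le4d/\gamma^2$, so its frame is good by Lemma 5. It deletes at most $qk^*$ outlier rows, and hence at most $\frac\gamma{1-\gamma}qk^*\le2\gamma qk^*$ inlier rows. ∎

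### 3.3 Approximation guarantee

**Theorem 1** *Fix the residual dimension $p$, the depth ratio $\kappa\ge1$, and $\delta,\gamma>0$. Let $A_0=40000(p+1)$, and let $k^*$ be the optimal number of outliers under (2). A deterministic algorithm returns $\hat\theta$ with $\|\hat\theta\|_\infty\le2R$ and*

$$\#\{i:f_i(\hat\theta)>(1+\delta)\varepsilon\}\le Ak^*$$

*in time*

*(a) $(2^{d/A}L)^{O(1)}$, for any given $A\ge A_0$;*

*(b) $2^{O(d)}N^{O(\log d)}L^{O(1)}$, for $A=1+\gamma$.*

**Proof** By (N2) it suffices to list an estimate with at most $Ak^*$ violations, and then return the best one listed. If $k^*=0$, a linear program finds one. Otherwise we try all values of $k^*$.

For (a), run Section 3.2 with its parameter $\gamma$ set to $1/2$. Apply Lemma 6 with $K=Ak^*/18$, and apply Lemma 3 with ratio $A/2$ to every frame listed. The good frame omits at most $Ak^*/2$ measurements. One of its estimates violates at most $Ak^*/2$ of the others.

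For (b), run Section 3.2 with a rational parameter $\gamma'\le\min(1/2,\gamma/(2q+1))$. Apply Lemma 7, followed by Lemma 3 with ratio $1+\gamma'$. Suppose that the good frame contains $k$ of the outliers. Some estimate then has at most

$$2\gamma'qk^*+(k^*-k)+(1+\gamma')k\le(1+\gamma)k^*$$

violations. ∎

Taking $A=\max(A_0,\lceil d/\log L\rceil)$ gives polynomial time. Since the algorithm cannot fail, its output also certifies a lower bound on $k^*$.

### 3.4 Main algorithm

**Algorithm 1** Deterministic consensus maximization.

```
Require: data, threshold ε, bound R, ratio A, slack δ.
1. Compute the normal form (N1)–(N3).
2. If some θ in the box violates no measurement, return it.
3. List frames by Lemma 6 for k = 1,…,N (case a), or by Lemma 7 (case b).
4. Refine every frame by Lemma 3.
5. Return the listed estimate with the fewest violations.
```

Frames can be processed in parallel. Within a round of Lemma 1, so can the particles, which interact only through the choice of one common shift.

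## 4 Applications

### 4.1 Regression, registration and homographies

Linear regression and affine image registration have affine residuals, so Theorem 1 applies to every instance. Homography estimation, triangulation and structure from motion with known rotations have residuals of the form (1) with $p=2$. For them, the theorem compares the output with the best model whose inliers lie in the prescribed depth ranges.

### 4.2 Non-convex M-estimators

A monotone loss is a mixture of consensus losses at different thresholds. For a standard loss, enlarging these thresholds costs only a small factor in the objective.

**Theorem 2** *Fix $p$, $\gamma>0$ and a standard loss $\Psi$. For affine residuals $f_i(\theta)=\|a_i\theta+b_i\|_2$, a deterministic algorithm returns $\hat\theta$ with*

$$\sum_i\Psi(f_i(\hat\theta))\le A\min_{\theta\in\mathbb R^d}\sum_i\Psi(f_i(\theta)).$$

*It takes time $(2^{d/A}L)^{O(1)}$ for $A\ge2A_0$, and time $2^{O(d)}L^{O(\log d)}$ for $A=1+\gamma$.*

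**Proof** We first bound a minimizer. For any $\theta$, let $S_t=\{i:f_i(\theta)\le\beta^t\}$, where $\beta=2^{\mathrm{poly}(L)}$ is sufficiently large. Some $t\le N$ has $S_t=S_{t+1}$. Project $\theta$ onto the span of the rows of $a_i$, $i\in S_t$. This preserves the residuals in $S_t$. By Cramer's rule, the norm of the projection and all its residuals are at most $\beta^{t+1}$. Hence no residual increases. Since $\Psi$ is continuous, a minimizer $\theta^*$ exists within $R=\beta^{N+1}$.

Let OPT be the minimum. If all residuals can be made zero, linear algebra solves the problem. Otherwise the least-squares error is at least $2^{-\mathrm{poly}(L)}$. Since $\Psi(1)\min(r,1)^2\le\Psi(r)\le O(r^2)$, the number $|\log\mathrm{OPT}|$ is polynomially bounded. By trying powers of two, we may assume that we know $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$.

Fix a small rational $\eta>0$. Take thresholds $\varepsilon_j=\varepsilon_0(1+\eta)^j$ for $0\le j\le J$. Choose $\varepsilon_0$ so that $N\Psi(2\varepsilon_0)\le\eta B$, and $J$ so that $\varepsilon_J$ exceeds all residuals on $\|\theta\|_\infty\le2R$. Polynomially many thresholds suffice. Put $w_0=\Psi(\varepsilon_0)$, $w_j=\Psi(\varepsilon_j)-\Psi(\varepsilon_{j-1})$, and $\tilde\Psi(r)=\sum_jw_j\mathbf 1[r>\varepsilon_j]$. For $r\le\varepsilon_J$,

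$$\tilde\Psi(r)\le\Psi(r)\le(1+\eta)^4\,\tilde\Psi\big(r/(1+\eta)\big)+\Psi(2\varepsilon_0). \tag{7}$$

Let $A'$ be the ratio to be requested from Theorem 1, and put $u=\eta B/(N(J+1))$. Make $m_j$ copies of each measurement with threshold $\varepsilon_j$. Here $m_j\ge0$ is an integer that underestimates $\min(w_j,(A'+1)B)/u$ by at most $2$. Rescale the copies to a common threshold. Then $\theta^*$ has at most $\mathrm{OPT}/u$ outliers.

Theorem 1 with $\delta=\eta$ returns $\hat\theta$ for which at most $A'\,\mathrm{OPT}/u$ copies exceed their enlarged thresholds. None of these has $w_j\ge(A'+1)B$, since then $m_j>A'B/u$. Consequently

$$\sum_i\tilde\Psi\big(f_i(\hat\theta)/(1+\eta)\big)\le A'\,\mathrm{OPT}+2\eta B.$$

By (7), the objective at $\hat\theta$ is at most $(1+O(\eta))A'\,\mathrm{OPT}$. Take $A'=\min(A/2,\max(d,A_0))$ in the first case and $A'=1+\eta$ in the second, with $\eta$ sufficiently small. In both cases the new instance has polynomial size. ∎

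## 5 Conclusions

For affine residuals, and for quasi-convex residuals with bounded inlier depths, the trade-off between time and accuracy offered by random sampling can be achieved deterministically at a slightly larger threshold. For affine residuals, the same algorithm gives global guarantees for the standard non-convex M-estimators.

Three limitations remain. Our proof needs the enlarged threshold and the depth bound, while random sampling needs neither. For ratios below $A_0$ and $N>2^{d/\log d}$, the factor $N^{O(\log d)}$ exceeds a polynomial overhead. Finally, the constants are large, so the results are complexity bounds and do not yet give a practical solver.
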